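\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\oex}{\omega_{\rm ex}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Resonant Trapping Limits the Reconstruction of Phase Dynamics
from Nonlinear Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long the nonlinear response theory used by Yamaguchi and
Terada to reconstruct phase dynamics remains valid. The setting is an
infinite, noiseless, linearly stable nonsynchronized population with a smooth
frequency distribution, finitely many coupling harmonics, and any time delay.
For a first-mode force of amplitude $h\to0$, we prove that the theory holds
for $1\ll t\ll1/h$, and that for $t\sim1/h$ the second-order responses obey a
Volterra equation with a universal kernel. If the coupling has a second
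harmonic, they then leave their perturbative values, except at explicitly
characterized forcing frequencies. For weak higher harmonics we compute the
values that they approach. Without delay, this gives a lower bound,
independent of $h$, on the error of the reconstruction procedure applied to
late-time data. Finally, consider an even unimodal distribution forced at its
center, with harmonics $1$ and $m$ and no delay or phase lag. A weak probe can
be amplified exponentially in $ht$ as soon as the $m$th harmonic exceeds $1/m$
of its critical strength.
\end{abstract}

\maketitle

Large populations of rhythmic units are commonly modeled by coupled phase
oscillators \cite{kuramoto}. When single units cannot be recorded, one may
still drive the population weakly and watch its order parameters. Response
theory for this experiment was developed for sinusoidal coupling
\cite{sakaguchi,daido15} and then for general coupling with delay \cite{TY}.
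Yamaguchi and Terada turned it into a reconstruction method \cite{YT}, and a
related method now treats Stuart--Landau oscillators \cite{CY}. Without delay,
the linear relations used in Ref.~\cite{YT} give only differences of the
coupling coefficients. The missing constant is taken from a second-order
response.

That response is derived by expanding in the force amplitude $h$ and letting
$t\to\infty$ afterwards, whereas an experiment fixes $h$ and waits.
Oscillators within $O(h)$ of resonance are trapped by the force after a time
$O(1/h)$, and their motion is not perturbative. Such effects are well known in
Vlasov systems \cite{oneil,OY} and at the onset of synchronization
\cite{crawford,BS}. The closest earlier results are the self-consistency
equations for stationary states with several harmonics, due to Daido
\cite{daido96} and to Komarov and Pikovsky \cite{KP}. They concern unforced
stationary states, and do not give the evolution of a response after a force
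is switched on.

Here we follow this evolution through the trapping time. We find the time
range of the second-order theory, its replacement beyond that range, and the
resulting error in the reconstruction. The correction is of the same order in
$h$ as the response itself, and it is present at arbitrarily weak coupling.
Our proofs use the M\"obius structure of sinusoidally driven oscillators
\cite{OA,MMS}, around which Ref.~\cite{VRP} developed a different perturbation
theory, and the Volterra approach to Landau damping \cite{FGG,dietert}.

We study the model of Ref.~\cite{YT},
\begin{equation}
  \frac{d\theta_j}{dt}=\omega_j
  +\frac1N\sum_{k=1}^N\Gamma\big(\theta_j(t)-\theta_k(t-\tau)\big)
  +H(\theta_j,t),
\end{equation}
in the limit $N\to\infty$ \cite{lancellotti}. The frequencies have density
$g$, and the phases are uniformly distributed at each frequency for $t\le0$.
For $t\ge0$ the force is $H=-h\sin(\theta-\oex t)$. We make three assumptions
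throughout. First,
\begin{equation}
  \Gamma(\theta)=-\sum_{m=1}^{M}K_m\sin(m\theta+\alpha_m),
  \qquad K_m\ge0,
\end{equation}
with $2\le M<\infty$. Second,
$\wh g(y)=\int g(\omega)e^{i(\omega-\oex)y}d\omega$ is $O(|y|^{-4})$. This
includes Lorentzian, log-normal, and Gaussian mixture distributions. Third,
the nonsynchronized state is linearly stable:
\begin{equation}
  2-L_me^{-\lambda\tau}\int_0^\infty\wh g(y)e^{-\lambda y/m}dy\ne0
  \label{eq:stable}
\end{equation}
for all $m$ and ${\rm Re}\,\lambda\ge0$, where
$L_m=K_me^{-i(\alpha_m+m\oex\tau)}$.

We write $g_0=g(\oex)$ and $\G=\int_0^\infty\wh g\,dy$. Then
${\rm Re}\,\G=\pi g_0$ and $i\G'=\int_0^\infty y\,\wh g\,dy$, where the prime
means $d/d\oex$. Let $z_n$ be the population average of $e^{in\theta}$. The
linear susceptibilities and the coefficient of $h^2$ in $e^{-2i\oex t}z_2$ are
given in Ref.~\cite{YT} as
\begin{equation}
  \chi_n=\frac{\G}{2-L_n\G},\quad
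  \chi_2^{11}=\frac{2i\G'}{(2-L_2\G)(2-L_1\G)^2}.
  \label{eq:chi}
\end{equation}
It is convenient to normalize by the total first-mode field,
\begin{equation}
  ae^{i\phi}=\frac{2h}{2-L_1\G},\quad
  Z_n(t)=e^{-in(\oex t+\phi)}z_n(t),
\end{equation}
where $a>0$ is proportional to $h$. The perturbative prediction is then
$Z_n/a^2\to Y_n^{\rm P}$ for $2\le n\le M$, with
\begin{equation}
  Y_n^{\rm P}=\frac{i\G'}{2(2-L_2\G)}\,\delta_{n2}.
\end{equation}

For later use we allow a weak \emph{probe}, which adds
$a^2\,{\rm Im}\sum_{m=2}^Mb_m(at)e^{-im(\theta-\oex t-\phi)}$ to $H$. The
functions $b_m(s)$ are continuous and vanish for $s\le0$. The experiment of
Ref.~\cite{YT} is $b=0$.

{\bf Result-1} (crossover).
\emph{Fix $s_*>0$ and any function $t_0(h)\to\infty$. As $h\to0$, uniformly
for $t_0(h)\le t\le s_*/a$,
\begin{equation}
  \frac{Z_1(t)}{a}\to\frac{\G}{2},\qquad
  \frac{Z_n(t)}{a^2}-Y_n(at)\to0
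\end{equation}
for $2\le n\le M$. Here $Y$ is the unique continuous solution of
\begin{equation}
  \begin{split}
  Y_n(s)={}&\frac{i\G'}{4}\delta_{n2}+\frac{\G}{2}W_n(s)\\
  &+g_0\sum_{m=2}^M\int_0^s\K_{nm}(s,s')W_m(s')\,ds',
  \end{split}
  \label{eq:volterra}
\end{equation}
with $W_m=L_mY_m+b_m$. The kernel, given in Eq.~\eqref{eq:kernel}, does not
depend on $g$, $\Gamma$, $\tau$, or $\oex$.}

Since $Y(0)=Y^{\rm P}$, this proves the formula for $\chi_2^{11}$ whenever
$t\to\infty$ and $ht\to0$. At later times the memory term matters. Its total
weight is a matrix $A$, determined by $A_{0m}=A_{n1}=0$ and
$A_{nm}=A_{n-1,m-1}+B_{nm}$ for $n\ge1$, $m\ge2$. We have
$B_{nm}=(\pi/2)\delta_{nm}$ for even $m-n$, and
\begin{equation}
  B_{nm}=\sin\frac{\pi(m-n)}{2}
  \Big[\frac1{m-n}+\frac{m}{n+m-2}-\frac{m-1}{n+m}\Big]
  \label{eq:B}
\end{equation}
for odd $m-n$. In particular,
\begin{equation}
  A_{mm}=\frac{(m-1)\pi}{2},\quad
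  A_{32}=\frac8{15},\quad A_{23}=\frac{64}{15}.
  \label{eq:Avalues}
\end{equation}
The stationary form of Eq.~\eqref{eq:volterra} is the linear system
\begin{equation}
  Y_n^\infty=\frac{i\G'}{4}\delta_{n2}+\frac{\G}{2}L_nY_n^\infty
  +g_0\sum_{m=2}^MA_{nm}L_mY_m^\infty .
  \label{eq:steady}
\end{equation}

{\bf Result-2} (late-time response).
\emph{Let $b=0$.}

\emph{(i) If $Y$ is bounded, every limit point of $s^{-1}\int_0^sY$ as
$s\to\infty$ solves Eq.~\eqref{eq:steady}. Moreover, $Y\equiv Y^{\rm P}$ if
and only if $K_2g_0\G'=0$.}

\emph{(ii) If $K_2,\dots,K_M$ are below a positive constant depending only on
$M$ and $g$, then Eq.~\eqref{eq:steady} has a unique solution and
$Y(s)\to Y^\infty$.}

\emph{(iii) Let Eq.~\eqref{eq:steady} have a unique solution. Suppose that,
along a sequence $h\to0$, the limits $Z_n(\infty)$ exist for $n\le M$ and obey
linear response, $Z_n(\infty)=\delta_{n1}a\G/2+o(h)$. Then
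$Z_n(\infty)/a^2\to Y_n^\infty$ for $2\le n\le M$.}

By (i), the range $t\ll1/h$ cannot be extended to all times of order $1/h$
unless $K_2g_0\G'=0$. Parts (ii) and (iii) give the same late-time value in
two different orders of limits. For a coupling with two harmonics, the
coefficient that replaces $\chi_2^{11}$ is
\begin{equation}
  \widetilde\chi_2^{11}
  =\frac{2i\G'}{[\,2-L_2(\G+\pi g_0)\,](2-L_1\G)^2}.
  \label{eq:new}
\end{equation}
Trapping doubles the real part of $\G$ in the feedback loop of the second
mode.

We turn to the reconstruction. For $\tau=0$, Procedure-2B of Ref.~\cite{YT}
computes
\begin{equation}
  L_1^{\rm est}=\frac{2\chi_2^{11}}{i\chi_2\chi_1'}-\frac1{\chi_1}
  \label{eq:est}
\end{equation}
from measured responses and averages it over sampled values of $\oex$. We
denote this average by $\langle\cdot\rangle_{\rm s}$.

{\bf Result-3} (lower bound on the error).
\emph{Let $\tau=0$ and $b=0$, and fix a finite sample set on which
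$\G\G'\ne0$. Supply Eq.~\eqref{eq:est} with the exact $\chi_1,\chi_1',\chi_2$
and with the late-time second-order response of Result-2. If
$\max_{m\ge2}K_m$ is sufficiently small, depending on $M$, $g$, and the sample
set, then}
\begin{equation}
  \big|\langle L_1^{\rm est}\rangle_{\rm s}-L_1\big|
  \ge\frac{K_2}{2}
  \Big\langle\frac{(\pi g_0)^2}{|\G|^2}\Big\rangle_{\rm s}.
  \label{eq:lower}
\end{equation}

This error remains after the limits $N\to\infty$ and $h\to0$. The procedure
obtains the other coefficients from the differences $L_m-L_1$, so all of them
inherit it. Thus the \emph{relative} error in $L_2$ stays bounded away from
zero at weak coupling, provided that $g>0$ at some sampled frequency.

By Eq.~\eqref{eq:Avalues}, the real part of $\G$ is multiplied by $m$ in the
feedback loop of mode $m$. This produces an instability far inside the
linearly stable region.

{\bf Result-4} (amplification).
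\emph{Let $g$ be even with $g(0)>0$, let $\oex=\tau=0$, and take
$\Gamma=-K_1\sin\theta-K\sin m\theta$ with $m\ge2$. Put
$K_{\rm c}=2/[\pi g(0)]$.}

\emph{(i) If $K_{\rm c}/m<K<K_{\rm c}$, there are $\delta>0$ and a probe $b_m$
of compact support such that the change it causes in $Y_m(s)$ is not
$O(e^{\delta s})$.}

\emph{(ii) If $m=2$, $K=K_{\rm c}/2$, and $\G'\ne0$, then without any probe
$\sup_t|z_2(t)|/h^2\to\infty$ as $h\to0$.}

For even unimodal $g$, the stability assumption \eqref{eq:stable} holds for
all $K_1,K<K_{\rm c}$ \cite{SM}. Taking $K_1=0$ and $m$ large, we obtain
coupling functions of arbitrarily small amplitude for which the gain of a
probe diverges as $h\to0$.

\begin{table}[t]
  \caption{Limits of the response and of the inferred coefficients in the
  Lorentzian example. The second row takes $h\to0$ and then $ht\to\infty$,
  with $K_2$ small enough for Result-2(ii).}
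  \label{tab}
  \begin{tabular}{l|ccc}
    \hline
    Window & $z_2/a^2$ & $L_1^{\rm est}$ & $L_2^{\rm est}$\\
    \hline
    $1\ll t\ll1/h$ & $\frac{1}{4-2K_2}$ & $K_1$ & $K_2$\\[3pt]
    late time & $\frac{1}{4-4K_2}$ & $K_1+\frac{K_2}{1-K_2}$
      & $K_2+\frac{K_2}{1-K_2}$\\[3pt]
    \hline
  \end{tabular}
\end{table}

As an example, take $g=1/[\pi(1+\omega^2)]$,
$\Gamma=-K_1\sin\theta-K_2\sin2\theta$, and $\oex=\tau=0$. Then $\G=i\G'=1$
and $K_{\rm c}=2$. Table~\ref{tab} shows that waiting longer turns an exact
inference into a wrong one, in which a weak second harmonic is reported at
about twice its strength.

The simulations of Ref.~\cite{YT} use $5<ht\le15$. Their test of Procedure-2B
without delay has $K_2=0$, where the correction vanishes. The test with
$K_2\ne0$ in their appendix shows sizable errors. Trapping may contribute to
these, but we have not checked this numerically.

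In summary, the second-order theory is valid for $1\ll t\ll1/h$, and this
range is sharp when $K_2g_0\G'\ne0$. A reconstruction should either stay
within it or use Eq.~\eqref{eq:volterra}. Two questions remain open. We have
not proved that the limits assumed in Result-2(iii) exist at fixed $h$; see
Ref.~\cite{DFG} for relaxation to partially locked states with sinusoidal
coupling. Nor have we proved that $K_{\rm c}/m$ is the smallest coupling at
which amplification occurs.

\appendix
\begin{widetext}

\section{Response theory up to the trapping time}

\subsection{Equations to analyze}

In the frame $\theta\to\theta-\oex t-\phi$, the velocity is
$\omega-\oex+{\rm Im}\sum_mu_me^{-im\theta}$, where
\begin{equation}
  u_m(t)=he^{-i\phi}\delta_{m1}+a^2b_m(at)+L_mZ_m(t-\tau),\qquad b_1=0 .
\end{equation}
We introduce $s=at$, $\xi=(\omega-\oex)/a$, $v_m(s)=u_m(t)/a$, and
$v_{-m}=-\bar v_m$. We set $v_m=0$ for $m=0$, for $|m|>M$, and at negative
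times. Then
\begin{equation}
  \frac{d\theta}{ds}=\xi+U(\theta,s),\qquad
  U=\frac1{2i}\sum_mv_m(s)e^{-im\theta}.
\end{equation}
For a prescribed field $v$, let $f_n[v](s,\xi)$ be the mean of
$e^{in\theta(s)}$ over a uniform initial phase. It satisfies
\begin{equation}
  \partial_sf_n=in\xi f_n+\frac n2\sum_mv_mf_{n-m},\qquad
  Z_n=a\int g(\oex+a\xi)f_n\,d\xi .
  \label{eq:moments}
\end{equation}
For $n\ge1$ we write $f_n=f_n^{(1)}+\sum_{j\ne0}f_{nj}^{(2)}+r_n$, where the
terms of first and second order in $v$ are
\begin{equation}
  f_n^{(1)}=\frac n2\int_0^sv_n(s_1)e^{in\xi(s-s_1)}ds_1,\qquad
  f_{nj}^{(2)}=\frac{nj}4\int_0^s\!ds_2\int_0^{s_2}\!ds_1\,
  v_{n-j}(s_2)v_j(s_1)e^{i\xi[n(s-s_2)+j(s_2-s_1)]}.
  \label{eq:born}
\end{equation}
The frequency average in Eq.~\eqref{eq:moments} replaces $e^{i\xi y}$ by
$\wh g(y/a)$.

In this appendix $s\le s_*$ and $|v_m|\le R$. The constants $C$ may depend on
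$s_*$, $R$, the probe, and the model, but not on $h$. We write
$\norm{\cdot}_s$ for the norm of $L^2(0,s)$.

We use the following theorems of Paley and Wiener \cite[Chap.~2]{GLS}. If
$k\in L^1(\mathbb R)$ and its Fourier transform never equals $1$, then $1-k*$
has an inverse $1+\rho*$ with $\rho\in L^1(\mathbb R)$. If, in addition, $k$
is supported in $[0,\infty)$ and its Laplace transform differs from $1$ on
${\rm Re}\,\lambda\ge0$, then $\rho$ is supported in $[0,\infty)$.

\subsection{The remainder}
\label{sec:remainder}

We show that $r_n[v](s,\cdot)$ and its first two real derivatives with respect
to $v\in L^2(0,s)$ are bounded in $L^1(d\xi)$.

Use the coordinate $\vartheta=\theta-\xi s$. Let
$\mathsf U_i=U(\vartheta+\xi s_i,s_i)\partial_\vartheta$, and let
$\mathsf T_{s_1s_2}$ be composition with the flow from time $s_1$ to $s_2$.
Then $f_n=\langle\mathsf T_{0s}\psi\rangle$, where
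$\psi=e^{in(\vartheta+\xi s)}$ and the brackets average over $\vartheta$.
Apply each of the identities
$\partial_{s_1}\mathsf T_{s_1s_2}=-\mathsf U_1\mathsf T_{s_1s_2}$ and
$\partial_{s_2}\mathsf T_{s_1s_2}=\mathsf T_{s_1s_2}\mathsf U_2$ twice. This
gives the exact formula
\begin{equation}
  r_n=\int_0^s\langle\mathsf p(s_2)\,\mathsf U_2\mathsf q(s_2)\rangle\,ds_2
  +\iint_{0<s_2<s_3<s}\big\langle[\mathsf U_2^*\mathsf p(s_2)]\,
  \mathsf T_{s_2s_3}\mathsf U_3\mathsf q(s_3)\big\rangle\,ds_2\,ds_3 ,
  \label{eq:r}
\end{equation}
where $*$ denotes the adjoint,
$\mathsf p(s')=\int_0^{s'}\mathsf U_1^*1\,ds_1$, and
$\mathsf q(s')=\int_{s'}^s\mathsf U_4\psi\,ds_4$.

Both $\mathsf p$ and $\mathsf q$ are trigonometric polynomials in $\vartheta$.
Up to factors of constant modulus, their coefficients are integrals of
$v_m(s')e^{-im\xi s'}$ over subintervals, with $m\ne0$. By Plancherel's
theorem they are bounded linear maps from $v\in L^2(0,s)$ to $L^2(d\xi)$.

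The matrix elements of $\mathsf T$ between fixed harmonics are bounded
uniformly in $\xi$, and so are their first two derivatives in $v$. This is
Gronwall's inequality for the variational equations, in which $\xi$ enters
only as a shift of the argument of $U$. The Cauchy--Schwarz inequality in
$\xi$ now proves the claim.

Split $v=v^{(1)}+V$, where $v^{(1)}$ contains the first mode and $V$ the higher
modes. Let $v^0$ be the constant field $(v_1,\dots,v_M)=(1,0,\dots,0)$, and let
$\delta r_n[V]$ be the derivative of $r_n$ at $v^0$ in the direction $V$.
Taylor's formula gives
\begin{align}
  \norm{r_n[v]-r_n[v^{(1)}]}_{L^1}&\le C\norm V_s,\label{eq:lip}\\
  \norm{r_n[v]-r_n[v^{(1)}]-\delta r_n[V]}_{L^1}
  &\le C\norm{v-v^0}_s\norm V_s .\label{eq:taylor}
\end{align}
At $v^0$, the coefficients of $\mathsf p$ and $\mathsf q$ are
$O(1/(1+|\xi|))$, and each term of $\delta r_n$ leaves at least one of them
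undifferentiated. Since $g$ is bounded and continuous,
\begin{equation}
  \int|g(\oex+a\xi)-g_0|\,|\delta r_n[V]|\,d\xi
  \le C\Big\lVert\frac{g(\oex+a\xi)-g_0}{1+|\xi|}\Big\rVert_{L^2}\norm V_s
  =o(1)\norm V_s .
  \label{eq:flat}
\end{equation}

\subsection{A purely sinusoidal field}

If $V=0$, then $f_n=\zeta^n$ for $n\ge0$ \cite{OA}, where
\begin{equation}
  \partial_s\zeta=i\xi\zeta+\tfrac12(v_1-\bar v_1\zeta^2),\qquad\zeta(0)=0 .
  \label{eq:riccati}
\end{equation}
For ${\rm Im}\,\xi\ge0$, the solution is holomorphic in $\xi$ and
$|\zeta|\le\tanh(Rs/2)<1$. For real $\xi$, Gronwall's inequality gives
$|\zeta(s)|\le|f_1^{(1)}(s)|+C\int_0^s|f_1^{(1)}|\,ds'$, so
$\norm\zeta_{L^2(d\xi)}\le C$. Hence $\zeta$ belongs to the Hardy space $H^2$,
and $\zeta=\int_0^\infty k(s,y)e^{i\xi y}dy$ with $\norm k_{L^2}\le C$.
Equation \eqref{eq:riccati} becomes
\begin{equation}
  k(s,y)=\tfrac12v_1(s-y)-\tfrac12\int_0^{\min(s,y)}
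  \bar v_1(s-\sigma)\,(k*k)(s-\sigma,y-\sigma)\,d\sigma ,
  \label{eq:k}
\end{equation}
with convolution in $y$.

For $n\ge2$ we have $|k^{*n}|\le\norm{\zeta^n}_{L^1}\le C$. Therefore
$|k|\le C$, and in turn $|k^{*n}|\le Cy^{n-1}$. Returning to
Eq.~\eqref{eq:k}, we get $|k-\frac12v_1(s-y)|\le C\min(y^2,1)$. For every
$n\le M$, it follows that $r_n[v^{(1)}]=\int_0^\infty\check r_n(y)e^{i\xi y}dy$
with $|\check r_n|\le Cy^2$. Thus
\begin{equation}
  a\int g(\oex+a\xi)\,r_n[v^{(1)}]\,d\xi
  =\int_0^\infty\check r_n(y)\,\wh g(y/a)\,dy=O(a^3).
  \label{eq:sinus}
\end{equation}

\subsection{Bound on the nonlinear response}

Let $I_{nj}$ be the contribution of $f^{(2)}_{nj}$ to $Z_n$. The
integrability of $(1+|y|)\wh g$ gives
\begin{equation}
  |I_{nj}|\le Ca^2\sup|v_j|\sup|v_{n-j}|\quad(j>0),\qquad
  |I_{nj}|\le Ca\sup|v_j|\,\norm{v_{n-j}}_s\quad(j<0).
  \label{eq:I}
\end{equation}
For the second bound we integrated over $s_1$ first. In that case $n-j\ge2$,
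so $v_{n-j}$ is a component of $V$.

Put $\kappa_n(t)=(n/2)\wh g(nt)$ for $t\ge0$, so that $\int\kappa_n=\G/2$.
Equations \eqref{eq:lip}, \eqref{eq:sinus}, and \eqref{eq:I} yield
\begin{equation}
  Z_n=\kappa_n*\big[he^{-i\phi}\delta_{n1}+L_nZ_n(\cdot-\tau)\big]+e_n,
  \qquad|e_n(t)|\le Ca^2+Ca\norm V_s ,
\end{equation}
where the probe is included in $e_n$. Let $Z_n^{\rm lin}$ be the solution for
$e_n=0$, which vanishes for $n\ge2$. By Eq.~\eqref{eq:stable} and the
Paley--Wiener theorem,
\begin{equation}
  Z_n=Z_n^{\rm lin}+e_n+\rho_n*e_n,\qquad
  \rho_n\in L^1(0,\infty),\qquad1+\int\rho_n=\frac1{1-L_n\G/2}.
  \label{eq:resolvent}
\end{equation}
The linear approximation to $u_1(t)/a$ is a bounded function $\varrho(t)$,
independent of $h$, which tends to $1$.

Choose $R=1+\sup|\varrho|$. As long as $|v_m|\le R$, we have
$|v_1(s)-\varrho(s/a)|+|V(s)|\le Ca+C\norm V_s$. Gronwall's inequality for
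$\norm V_s^2$ gives
\begin{equation}
  |v_1(s)-\varrho(s/a)|+|V(s)|\le Ca .
  \label{eq:apriori}
\end{equation}
For small $h$ this keeps $|v_m|<R$, so by continuity it holds on all of
$[0,s_*]$. In particular $Z_1=Z_1^{\rm lin}+O(a^2)$, which proves the first
statement of Result-1.

\subsection{The limit $h\to0$}

Let $n\ge2$ and $W^h=V/a$. By Eq.~\eqref{eq:apriori}, $W^h$ is bounded and
$\norm{v-v^0}_{s_*}\to0$. We examine the terms of $e_n/a^2$.

The probe contributes $\G b_n(s)/2+o(1)$. The term $I_{21}/a^2$ is bounded. As
$h\to0$ and $t\to\infty$, it tends to
$\frac12\int_0^\infty\!\int_0^\infty\wh g(2y+y')\,dy\,dy'=i\G'/4$. By
Eq.~\eqref{eq:I}, all other $I_{nj}$ are $O(a^3)$, except
\begin{equation}
  \frac{I_{n,-1}}{a^2}=\frac n4\int_0^sds_2\,W^h_{n+1}(s_2)
  \int_0^{s_2}\frac{ds_1}{a}\,\bar v_1(s_1)\,
  \wh g\Big(\frac{s_1-(n+1)s_2+ns}{a}\Big).
  \label{eq:echo}
\end{equation}
The inner integral is bounded. It tends to $\int_{\mathbb R}\wh g=2\pi g_0$
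for $s_2>ns/(n+1)$ and to zero for $s_2<ns/(n+1)$. The convergence is uniform
when $s_2$ stays away from $ns/(n+1)$ and $s$.

Treating $r_n$ by Eqs.~\eqref{eq:taylor}, \eqref{eq:flat}, and
\eqref{eq:sinus}, we obtain, uniformly in $s$,
\begin{equation}
  \frac{e_n}{a^2}=\delta_{n2}\frac{I_{21}}{a^2}+\frac\G2b_n
  +g_0(\K W^h)_n+o(1),\qquad
  (\K W)_n(s):=\frac{\pi n}2\int_{ns/(n+1)}^sW_{n+1}\,ds'
  +\int\delta r_n[W]\,d\xi .
  \label{eq:Kdef}
\end{equation}
The operator $\K$ is independent of $h$ and satisfies
$|\K W(s)|\le C\norm W_s$.

Appendix~\ref{app:kernel} shows, from this definition alone, that $\K$ has a
kernel and that $s\mapsto\K(s,\cdot)1_{[0,s]}$ is continuous with values in
$L^1(\mathbb R)$. This has two consequences. First, the functions $\K W^h$ are
equicontinuous and vanish at $s=0$. The convolution with $\rho_n$, which takes
place in the fast time $t$, therefore acts on them and on $b_n$ as
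multiplication by $\int\rho_n$, up to $o(1)$. Second, the kernels form a
compact subset of $L^1$. Removing the shift $a\tau$ from the argument of $Z_m$
in $W^h_m$ therefore changes $\K W^h$ by $o(1)$.

Thus $y_n(s)=Z_n(s/a)/a^2$ solves Eq.~\eqref{eq:volterra} up to a bounded
error $\epsilon_h(s)$. This error tends to zero uniformly for $t\ge t_0(h)$,
for any choice of $t_0(h)\to\infty$, and hence also in $L^2(0,s_*)$. The bound
on $\K$ gives existence and uniqueness of $Y$ by iteration, together with
$|y-Y|(s)\le C|\epsilon_h(s)|+C\norm{y-Y}_s$. Gronwall's inequality completes
the proof of Result-1.

\section{The universal kernel}
\label{app:kernel}

\subsection{Identification}

In the field $v^0$, the variable $w=e^{i\theta}$ obeys
$dw/ds=X(w)=i\xi w+(1-w^2)/2$. Its flow is the M\"obius map
\begin{equation}
  \Phi_\sigma(w)=\zeta+\frac{\mu w}{1+\zeta w},\qquad
  \zeta=\zeta(\sigma,\xi),\quad\mu=2\partial_\sigma\zeta ,
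  \label{eq:mobius}
\end{equation}
where $\zeta$ now solves Eq.~\eqref{eq:riccati} with $v_1=1$. Let
$P_{nk}(\sigma,\xi)$ be the coefficient of $w^k$ in $\Phi_\sigma(w)^n$. By
variation of constants, the derivative of $f_n$ at $v^0$ is
\begin{equation}
  \delta f_n[W]=\frac12\sum_{m\ge2}\int_0^s
  \Big\langle\partial_w(\Phi_{s-s'}^n)\,
  \big[W_m(s')w^{1-m}-\overline{W_m(s')}\,w^{1+m}\big]\Big\rangle_{s'}ds' .
  \label{eq:df}
\end{equation}
The unperturbed average $\langle\cdot\rangle_{s'}$ sends $w^k$ to
$\zeta(s')^k$ and $w^{-k}$ to $\overline{\zeta(s')}^{\,k}$, for $k\ge0$.

We integrate $\delta f_n$ against the cutoff
$\eta_\varepsilon(\xi)=(1-i\varepsilon\xi)^{-2}$ in two ways. The function
$\int\eta_\varepsilon e^{i\xi y}d\xi
=2\pi\varepsilon^{-2}|y|e^{y/\varepsilon}1_{y<0}$
has mass $2\pi$ and concentrates at $y=0^-$. In Eq.~\eqref{eq:born} it
annihilates $f^{(1)}_n$ and all terms with $j>0$. The terms with $j\le-2$ have
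zero derivative at $v^0$, and the term $j=-1$ is evaluated as in
Eq.~\eqref{eq:echo}. Hence
$\int\eta_\varepsilon\,\delta f_n[W]\,d\xi\to(\K W)_n$ as $\varepsilon\to0$.

In Eq.~\eqref{eq:df}, the nonnegative powers of $w$ contribute a bounded
holomorphic function of $\xi$ in the upper half-plane. Indeed, for such $\xi$
the flow maps the unit disk into itself and $|\zeta(s')|\le\tanh(s/2)<1$, so
Cauchy's estimates apply. The integral of this function against
$\eta_\varepsilon$ is zero. Only the finitely many negative powers remain, and
\begin{equation}
  \K_{nm}(s,s')=\sum_{k=1}^{m-1}\frac k2\int_{-\infty}^\infty
  P_{nk}(s-s',\xi)\,\overline{\zeta(s',\xi)}^{\,m-k}\,d\xi .
  \label{eq:kernel}
\end{equation}
The integral means the limit with the cutoff $\eta_\varepsilon$. We next show
that this limit exists in $L^2(ds')$.

\subsection{Locked and drifting oscillators}

The zeros of $X$ are $\beta$ and $-1/\beta$, where $\beta=i\xi+\nu$ and
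$\nu^2=1-\xi^2$. For locked oscillators, $|\xi|<1$, we take $\nu>0$, so
$|\beta|=1$. For drifting oscillators, $|\xi|>1$, we take $\nu=-i\Omega$ with
$\Omega={\rm sgn}(\xi)\sqrt{\xi^2-1}$. Then $\beta=i\,{\rm sgn}(\xi)\,r$ with
$r=|\xi|-|\Omega|<1$. In both cases $1+\beta^2=2\nu\beta$. Solving
Eq.~\eqref{eq:riccati} gives
\begin{equation}
  \zeta=\beta(1-D),\qquad\mu=D(1+\beta^2-\beta^2D),\qquad
  D(\sigma)=\frac{(1+\beta^2)e^{-\nu\sigma}}{1+\beta^2e^{-\nu\sigma}} .
\end{equation}
For $k\ge1$, $P_{nk}$ is a polynomial in $\zeta$ and $\mu$ that is divisible
by $\mu$. With $\sigma=s-s'$, the integrand of Eq.~\eqref{eq:kernel} is
therefore a finite linear combination of terms
\begin{equation}
  \beta^{d}\,\bar\beta^{\,d'}D(\sigma)^p\,\overline{D(s')}^{\,q},
  \qquad d',p\ge1,\quad d,q\ge0 .
  \label{eq:monomial}
\end{equation}

For $|\xi|<1$ and $E=e^{-\nu\sigma}$, we have
$|1+\beta^2E|^2=(1-E)^2+4\nu^2E$. Hence $|D(\sigma)|\le e^{-\nu\sigma/2}$.
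The integral of the term \eqref{eq:monomial} over $|\xi|<1$ is continuous in
$(\sigma,s')$. It is $O((1+\sigma)^{-2})$ if $q=0$, and $O((1+s)^{-2})$ if
$q\ge1$.

For $|\xi|>1$ we expand
\begin{equation}
  D(\sigma)^p=\sum_{l\ge p}\binom{l-1}{p-1}(1-r^2)^pr^{2(l-p)}
  e^{il\Omega\sigma},
  \label{eq:series}
\end{equation}
where the coefficients are positive and sum to one. Expand
$\overline{D(s')}^{\,q}$ in the same way with index $j$, taking $j=0$ if
$q=0$. Since $d\xi=|\Omega/\xi|\,d\Omega$, the drifting part becomes
\begin{equation}
  \sum_{l,j}c_{lj}(l\sigma-js'),\qquad
  c_{lj}(y)=\int\wh c_{lj}(\Omega)e^{i\Omega y}d\Omega .
\end{equation}
Put $Q=l+j$. Then $\wh c_{lj}$ is a product of binomial coefficients and
\begin{equation}
  F(\Omega)=\beta^d\bar\beta^{\,d'}\,|\Omega/\xi|\,(1-r^2)^{p+q}r^{2(Q-p-q)} .
\end{equation}
The binomial factor is at most $Q^{p-1}$ for $q=0$, and at most $Q^{p+q-2}$
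for $q\ge1$.

For $|\Omega|\le1$ and some $c>0$,
\begin{equation}
  |F|\le C|\Omega|^{p+q+1}e^{-cQ|\Omega|},\qquad
  |F'|\le C|\Omega|^{p+q}(1+Q|\Omega|)e^{-cQ|\Omega|}.
\end{equation}
For $|\Omega|\ge1$, both are at most $Ce^{-cQ}/|\Omega|$, because $d'\ge1$.
Thus $\norm F_{L^2}\le CQ^{-p-q-3/2}$ and
$\norm{F'}_{L^2}\le CQ^{-p-q-1/2}$. The Carlson--Beurling inequality
$\norm c_{L^1}^2\le C\norm{\wh c}_{L^2}\norm{\wh c\,'}_{L^2}$ gives
\begin{equation}
  \norm{c_{l0}}_{L^1}\le Cl^{-2},\qquad
  \norm{c_{lj}}_{L^1}\le C(l+j)^{-3}\quad(j\ge1).
\end{equation}
The $L^2$ norms are also summable, which justifies removing the cutoff.
Moreover $\int c_{lj}=2\pi\wh c_{lj}(0)=0$.

We collect all terms with $q=0$ into $\K^0$ and suppress the indices $n,m$.
The result is
\begin{equation}
  \K(s,s')=\K^0(\sigma)+\K^1(s,s')+\sum_{l,j\ge1}c_{lj}(l\sigma-js'),
  \label{eq:split}
\end{equation}
where
\begin{equation}
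  \K^0\in L^1(0,\infty),\qquad|\K^1|\le\frac C{(1+s)^2},\qquad
  \sum_{l,j\ge1}\norm{c_{lj}}_{L^1}<\infty,\qquad\int c_{lj}=0 .
  \label{eq:props}
\end{equation}
The last terms in Eq.~\eqref{eq:split} are echoes \cite{echo} of the
switch-on of the force. The continuity in $L^1$ used above follows from
Eq.~\eqref{eq:props} and the continuity of translations. All three parts are
real, because $\xi\to-\xi$ conjugates the integrands.

\subsection{Total weight}

We compute $A_{nm}=\int_0^\infty\K^0_{nm}\,d\sigma$. The bound
$|D|\le e^{-\nu\sigma/2}$ for locked oscillators and Eq.~\eqref{eq:series}
for drifting ones give
\begin{equation}
  \Big|\int_0^\infty e^{-\delta\sigma}D^p\,d\sigma\Big|\le\frac2{|\nu|}
  \qquad(\delta>0,\ p\ge1).
  \label{eq:abel}
\end{equation}
The function
$\psi_\delta(w)=\int_0^\infty e^{-\delta\sigma}(\Phi_\sigma^n-\beta^n)\,d\sigma$
satisfies $X\partial_w\psi_\delta=\beta^n-w^n+\delta\psi_\delta$. By
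Eq.~\eqref{eq:abel}, each of its Taylor coefficients stays bounded as
$\delta\to0$. Hence $\frac12\partial_w\psi_\delta$ converges coefficientwise to
\begin{equation}
  \Psi_n(w)=\frac{\beta^n-w^n}{2X(w)}
  =\frac{\beta\,(w^n-\beta^n)}{(w-\beta)(1+\beta w)}
  =\sum_{k\ge1}\Psi_{nk}w^{k-1}.
  \label{eq:Psi}
\end{equation}
Since $|\beta/\nu|$ is integrable in $\xi$, dominated convergence gives
\begin{equation}
  A_{nm}=\sum_{k=1}^{m-1}\int\Psi_{nk}\,\bar\beta^{\,m-k}\,d\xi .
  \label{eq:A}
\end{equation}

The identity $\Psi_n=w\Psi_{n-1}+\beta^n/(1+\beta w)$ yields the recursion in
the main text, with
\begin{equation}
  B_{nm}=\sum_{k=0}^{m-2}(-1)^k\int\beta^{n+k}\bar\beta^{\,m-1-k}\,d\xi .
\end{equation}
Put $d=n-m+1+2k$. Substitute $\xi=\sin\theta$ in the locked range and
$|\xi|=(r+1/r)/2$ in the drifting range. The $k$th integral equals $\pi/2$ if
$d=\pm1$, and otherwise equals
\begin{equation}
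  \cos\frac{\pi d}2\left[\frac1{d+1}-\frac1{d-1}
  +\frac1{n+m-2}-\frac1{n+m}\right].
\end{equation}
For even $m-n$, only $d=\pm1$ contribute. These two terms cancel if $n<m$,
neither occurs if $n>m$, and only $d=1$ occurs if $n=m$. For odd $m-n$, the
sum telescopes to Eq.~\eqref{eq:B}.

\section{Late-time response}

\subsection{For $s\to\infty$}

By Eq.~\eqref{eq:props}, $\int_{s'}^S\K(s,s')\,ds$ is uniformly bounded. Take
$s'=xS$ with $x\in(0,1)$ irrational, and let $S\to\infty$. The part $\K^0$
contributes $A$ in the limit, and $\K^1$ contributes zero. An echo contributes
$l^{-1}\int_{-jxS}^{[l-(l+j)x]S}c_{lj}\,dy$. This tends to zero whether the
upper limit goes to $+\infty$ or to $-\infty$. For bounded $W$, Fubini's
theorem and dominated convergence therefore give
\begin{equation}
  \frac1S\int_0^S(\K W-AW)\,ds\to0 .
\end{equation}
Averaging Eq.~\eqref{eq:volterra} proves the first statement of Result-2(i).

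If $K_2g_0\G'=0$, the constant $Y^{\rm P}$ solves Eq.~\eqref{eq:volterra}.
Conversely, if $Y\equiv Y^{\rm P}$, then $Y^{\rm P}$ solves
Eq.~\eqref{eq:steady}. The row $n=2$ then gives $g_0A_{22}L_2Y_2^{\rm P}=0$,
that is, $K_2g_0\G'=0$.

For (ii), Eq.~\eqref{eq:props} shows that $\K$ is bounded in the supremum norm
on $[0,\infty)$. If $W$ is continuous and has a limit, an echo contributes
\begin{equation}
  \frac1{l+j}\int_{-js}^{ls}c_{lj}(y)\,W\Big(\frac{ls-y}{l+j}\Big)dy
  \ \longrightarrow\ \frac{W(\infty)}{l+j}\int c_{lj}=0 .
\end{equation}
Hence $\K W(s)\to AW(\infty)$. The quantities $|\G|$ and $g_0$ are bounded
independently of $\oex$. For small $K_2,\dots,K_M$, the right side of
Eq.~\eqref{eq:volterra} is thus a contraction on the space of continuous
functions with a limit, and that of Eq.~\eqref{eq:steady} is a contraction as
well. Taking $s\to\infty$ proves (ii).

\subsection{For $t\to\infty$ at fixed $h$}

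Under the hypotheses of (iii), the velocity field converges in $C^1$, with
$u_1(\infty)=a+o(a)$ and $u_m(\infty)=o(a)$ for $m\ge2$. We rotate by the
angle $\arg u_1(\infty)=o(1)$ and replace $a$ by $|u_1(\infty)|$. This does not
affect the claim. The limiting field is then
\begin{equation}
  \xi-\sin\theta+{\rm Im}\sum_{m\ge2}V_me^{-im\theta},\qquad
  \varepsilon:=|V|\to0 .
\end{equation}
For all but two values of $\xi$, it has either no zero or exactly two simple
zeros. In the first case, the time-averaged law of the phase converges to the
unique invariant probability measure of this field. In the second case, every
trajectory tends to a zero, and at most one tends to the repelling zero. The
initial law has no atoms, so the limit is the point mass at the attracting
zero. Write $\langle\cdot\rangle_\xi$ for the limiting average. Then
$Z_n(\infty)=a\int g(\oex+a\xi)\langle w^n\rangle_\xi\,d\xi$.

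For $|\xi|>1$, the function $\Psi_n$ has a primitive on the closed unit disk,
so invariance gives $\langle\Psi_n\,dw/ds\rangle_\xi=0$. By
Eq.~\eqref{eq:Psi}, this is the exact identity
\begin{equation}
  \langle w^n\rangle_\xi-\beta^n=\Big\langle\Psi_n(w)\sum_{m\ge2}
  \big(V_mw^{1-m}-\bar V_mw^{1+m}\big)\Big\rangle_\xi .
  \label{eq:exact}
\end{equation}
It also holds for $|\xi|\le1-C_0\varepsilon$ with $C_0$ large. There the
attracting zero has $\cos\theta>0$, so
$|1+\beta w|=|\bar\beta+w|\ge\nu$ and $dw/ds=0$. In both ranges
$|\Psi_n|\le C/|\nu|$ on the support of the measure.

In the remaining strips, the field tends to $\pm1-\sin\theta$, whose only
invariant probability measure is a point mass. The left side of
Eq.~\eqref{eq:exact} is therefore $o(1)$ there, and its integral over the
strips is $o(\varepsilon)$.

For large $|\xi|$, we have $\Psi_n=\beta w^{n-1}+O(\xi^{-2})$ and
$\langle w^k\rangle_\xi=O(1/|\xi|)$ for $k\ne0$. The right side of
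Eq.~\eqref{eq:exact} is then $\beta V_n+O(\varepsilon\xi^{-2})$. Subtract
$\beta V_n$. By dominated convergence, we may replace the measure by the
unperturbed one, with moments $\langle w^k\rangle=\beta^k$ for $k\ge0$, at a
cost $o(\varepsilon)$ in $L^1(d\xi)$. At the same cost we may replace
$g(\oex+a\xi)$ by $g_0$ in the integral of this subtracted expression.

The nonnegative powers of $w$, minus $\beta V_n$, now give a function
holomorphic in ${\rm Im}\,\xi>0$. It is $O(|\xi|^{-2})$ at infinity and has at
most inverse square-root singularities at $\xi=\pm1$, so its integral
vanishes. The negative powers give $\sum_mA_{nm}V_m$ by Eq.~\eqref{eq:A}.

Finally, $\beta^n=\int_0^\infty nJ_n(y)y^{-1}e^{i\xi y}dy$, where $J_n$ is the
Bessel function, and $nJ_n(y)/y=\delta_{n1}/2+\delta_{n2}\,y/4+O(y^2)$. Hence
\begin{equation}
  a\int g(\oex+a\xi)\beta^nd\xi
  =\delta_{n1}\frac{a\G}2+\delta_{n2}\frac{ia^2\G'}4+O(a^3).
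\end{equation}
With $aV_m=L_mZ_m(\infty)$, we conclude that for $n\ge2$
\begin{equation}
  Z_n(\infty)=\frac{ia^2\G'}4\delta_{n2}+\frac\G2L_nZ_n(\infty)
  +g_0\sum_{m\ge2}A_{nm}L_mZ_m(\infty)
  +o\Big(a^2+\sum_{m\ge2}|Z_m(\infty)|\Big).
\end{equation}
The linear system is invertible by hypothesis, which proves Result-2(iii).

\section{Inference of $L_1$}

With the perturbative response \eqref{eq:chi}, the first term of
Eq.~\eqref{eq:est} equals $2/\G$, and the estimate is exact. With the
late-time response, therefore,
\begin{equation}
  L_1^{\rm est}-L_1=\frac2\G\Big(\frac{Y_2^\infty}{Y_2^{\rm P}}-1\Big).
\end{equation}
For two harmonics this equals $2\pi g_0L_2/\{\G[2-L_2(\G+\pi g_0)]\}$, which
gives Table~\ref{tab}.

In general, let $K_*=\max_{m\ge2}K_m$ be small. The rows $n\ge3$ of
Eq.~\eqref{eq:steady} give $Y_n^\infty=O(|L_2Y_2^\infty|)$. The row $n=2$ then
reads
\begin{equation}
  \Big(1-\frac{L_2\G}2\Big)(Y_2^\infty-Y_2^{\rm P})
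  =\frac{\pi g_0}2L_2Y_2^\infty\,[1+O(K_*)].
\end{equation}
Consequently
\begin{equation}
  L_1^{\rm est}-L_1=L_2\,\frac{\pi g_0}{\G}\,[1+O(K_*)],\qquad
  {\rm Re}\,\frac{\pi g_0}\G=\frac{(\pi g_0)^2}{|\G|^2}.
\end{equation}
For $\tau=0$ the coefficient $L_2$ does not depend on $\oex$, so the leading
errors cannot cancel in the sample average. This proves Result-3.

\section{Amplification of a probe}

In the setting of Result-4, $\G=2/K_{\rm c}$ and only $W_m$ is nonzero. Take
$b_m(s)=b_*(s-s_0)$, where $b_*\ge0$ is continuous, nonzero, and supported in
$[0,1]$. The change $\Delta$ that the probe causes in $W_m$ vanishes for
$s\le s_0$. With $\K=\K_{mm}$, it satisfies
\begin{equation}
  \Delta-\gamma\,\K^0*\Delta=\frac{b_m}{1-K/K_{\rm c}}
  +\gamma\,(\K-\K^0*)\Delta,\qquad\gamma=\frac{g_0K}{1-K/K_{\rm c}} .
  \label{eq:Delta}
\end{equation}
The function
$\Lambda(\lambda)=1-\gamma\int_0^\infty\K^0(\sigma)e^{-\lambda\sigma}d\sigma$
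is real for $\lambda\ge0$ and tends to $1$ at infinity. By
Eq.~\eqref{eq:Avalues},
\begin{equation}
  \Lambda(0)=\frac{1-mK/K_{\rm c}}{1-K/K_{\rm c}}<0 .
\end{equation}
Hence $\Lambda$ has a zero $\lambda_0>0$. Its zeros in the open right
half-plane are countable, so we can choose $\delta\in(0,\lambda_0)$ with no
zero on ${\rm Re}\,\lambda=\delta$.

Use the norm $\norm\Delta=\sup_se^{-\delta(s-s_0)}|\Delta(s)|$ on functions
supported in $s\ge s_0$. The operator $\K-\K^0*$ has norm $o(1)$ as
$s_0\to\infty$. Indeed, $\K^1$ contributes $O(1/s_0)$. In an echo with
$s'\ge s_0$, either $\sigma\ge s_0/(2l)$ or $l\sigma-js'\le-s_0/2$. The echoes
thus contribute at most
\begin{equation}
  \sum_{l,j\ge1}\Big[e^{-\delta s_0/(2l)}\norm{c_{lj}}_{L^1}
  +\int_{-\infty}^{-s_0/2}|c_{lj}|\,dy\Big]\to0 .
\end{equation}

Suppose that $\norm\Delta<\infty$ for arbitrarily large $s_0$. Apply the
Paley--Wiener theorem on $\mathbb R$ to $\gamma e^{-\delta\sigma}\K^0(\sigma)$.
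Equation \eqref{eq:Delta} gives $\norm\Delta\le C+o(1)\norm\Delta$, so
$\norm\Delta$ is bounded independently of $s_0$. Now integrate
Eq.~\eqref{eq:Delta} against $e^{-\lambda_0(s-s_0)}$. The left side vanishes
because $\Lambda(\lambda_0)=0$. The right side is a positive constant plus
$o(1)$, a contradiction. The change in $Y_m$ is $(\Delta-b_m)/K$, and
Result-4(i) follows.

For $m=2$ and $K=K_{\rm c}/2$, the row $n=2$ of Eq.~\eqref{eq:steady} reduces
to $0=i\G'/4$. By Result-2(i), with $M=2$, the function $Y_2$ is unbounded.
Result-1 gives $\liminf_{h\to0}\sup_t|z_2(t)|/a^2\ge|Y_2(s)|$ for every $s>0$.
This proves Result-4(ii).

\end{widetext}

\end{document}
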